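\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\begin{frontmatter}

\title{A short proof of Patriche's fixed point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive Patriche's fixed point theorem for almost w-lower semicontinuous
correspondences directly from Brouwer's theorem. The proof needs no auxiliary
lemma, no selection theorem and no fixed point theorem for correspondences. It
keeps the assumption that the closed approximations of the correspondences,
taken inside given compact convex sets, have nonempty convex values. The
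semicontinuity and metrizability assumptions are not used. As an application
we give a short proof of Patriche's pseudo-equilibrium theorem for abstract
economies.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In \cite{Kakutani} S. Kakutani extended Brouwer's fixed point theorem to
correspondences with closed graph and nonempty convex values. K. Fan
\cite{Fan} and I. L. Glicksberg \cite{Glicksberg} carried this result over to
compact convex sets in locally convex spaces, and C. J. Himmelberg
\cite{Himmelberg} moved the compactness assumption from the domain to the
range. X. Wu \cite{Wu} obtained a counterpart for families of lower
semicontinuous correspondences with values in compact metrizable sets.

M. Patriche \cite{Patriche} moved the assumptions from a correspondence $S$ to
the graph closures of its approximations $S^{V}(x)=(S(x)+V)\cap D$, where $D$
is compact and convex and $V$ is a neighbourhood of zero. Her main result,
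Theorem 2 in \cite{Patriche}, is recalled below as Theorem \ref{thm:P}. Its
proof takes upper semicontinuous selections, provided by a theorem of
E. Michael, passes to their closed convex hulls and applies Himmelberg's
theorem to the product. A finite intersection argument and a lemma on graph
closures then remove the neighbourhoods.

The closest earlier work, and the simplest earlier argument known to us, is
due to C. Herv\'es-Beloso and M. Patriche \cite[Theorem 3.1]{HP}. They assume
that the closed approximations are upper semicontinuous, and they need neither
selections nor metrizability. This assumption is automatic, because the
approximations have closed graphs and take their values in a compact set.
Their argument therefore also yields Theorem \ref{thm:P}, and even Theorem
\ref{thm:main} below. It still goes through Himmelberg's theorem, the upper
semicontinuity of products, the finite intersection argument and the lemma on
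graph closures.

We give a proof in which the only fixed point theorem is Brouwer's. For each
neighbourhood of zero we write down a continuous self-map of a polytope, and
we check that any cluster point of the fixed points of these maps is a
solution. The earlier proofs contain two successive limits: one inside
Himmelberg's theorem, which produces an exact fixed point of each
approximation, and one which leads from the approximations back to $S$. These
exact fixed points are not needed. If the same neighbourhood controls both the
approximation of $S$ and the discretization of $D$, a single limit is enough.

The tools are classical. Interpolating finitely many values of a
correspondence and passing to the limit is Kakutani's idea \cite{Kakutani};
see also A. Cellina \cite{Cellina} and, for a recent account,
\cite[Lemma 2.1 and Proposition 4.2]{Gourdel}. Our weights are those of the
Schauder projection. F. Terkelsen \cite{Terkelsen} proved Fan's theorem from
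Brouwer's theorem and a partition of unity, and S. Cobza\c{s} \cite{Cobzas}
proved it by the Schauder mapping method. Our contribution is to run the
interpolation on the varying approximations, which makes the other steps of
\cite{Patriche} and \cite{HP} unnecessary.

Section 2 fixes the notation and recalls Patriche's statement, and Section 3
gives the proof. In Section 4 we deduce the pseudo-equilibrium theorem,
Theorem 3 in \cite{Patriche}. The remaining equilibrium results of that paper
are not treated here.

\section{Preliminaries and notation}

We write $\cl A$ for the closure and $\co A$ for the convex hull of a set $A$.
A correspondence $S:X\to 2^{Y}$ between topological spaces has the graph
$\Gr S=\{(x,y):y\in S(x)\}$. We denote by $\overline{S}$ the correspondence
whose graph is the closure of $\Gr S$ in $X\times Y$.

For a Hausdorff locally convex space $E$, let $\mathcal N(E)$ be the family of
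open absolutely convex neighbourhoods of $0$. Each $V\in\mathcal N(E)$
satisfies $-V=V$, $V+V=2V$ and $V=\{p<1\}$, where the continuous seminorm $p$
is the Minkowski functional of $V$. If $D\subset Y\subset E$, $D$ is compact
and $V$ is a neighbourhood of $0$, we put
\[
S^{V}(x)=(S(x)+V)\cap D .
\]
The sets $\overline{S^{V}}(x)$ are closed subsets of $D$, and they increase
with $V$. For correspondences indexed by $i$, the notation always refers to
the set $D_i$.

\begin{definition}[\cite{Patriche}]
We call $S$ \emph{almost w-lower semicontinuous with respect to $D$} when
$\overline{S^{V}}$ is lower semicontinuous for all $V$ in some basis of open
symmetric neighbourhoods of $0$.
\end{definition}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 2]{Patriche}}]\label{thm:P}
For every $i$ in an index set $I$, consider a Hausdorff locally convex space
$E_i$, a convex set $X_i\subset E_i$ and a nonempty compact convex metrizable
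set $D_i\subset X_i$. Put $X=\prod_{i\in I}X_i$ and $D=\prod_{i\in I}D_i$.
Suppose that $S_i,T_i:X\to 2^{X_i}$ satisfy, for every $i\in I$:
\begin{enumerate}
\item[1)] $\overline{S_i}(x)\subset T_i(x)$ for all $x\in X$;
\item[2)] $S_i$ is almost w-lower semicontinuous with respect to $D_i$, and
$\overline{S_i^{V_i}}$ has nonempty convex values for all
$V_i\in\mathcal N(E_i)$.
\end{enumerate}
Then some $x^*\in D$ satisfies $x_i^*\in T_i(x^*)$ for all $i\in I$.
\end{theorem}

We use Brouwer's theorem \cite{Brouwer} in this form: \emph{every continuous
self-map of the convex hull of a nonempty finite subset of a Hausdorff
topological vector space has a fixed point.} This is the usual statement,
since a finite-dimensional subspace of such a space carries the Euclidean
topology.

\section{The fixed point theorem}

The next theorem contains Theorem \ref{thm:P}: its assumptions are among those
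made there, and $\overline{S_i}(x^*)\subset T_i(x^*)$ by condition 1).

\begin{theorem}\label{thm:main}
For every $i$ in an index set $I$, let $X_i$ be a subset of a Hausdorff
locally convex space $E_i$ and let $D_i\subset X_i$ be nonempty, compact and
convex. Put $X=\prod_{i\in I}X_i$ and $D=\prod_{i\in I}D_i$. Let
$S_i:X\to 2^{X_i}$ be such that $\overline{S_i^{V_i}}(x)$ is nonempty and
convex for all $i\in I$, $x\in D$ and $V_i\in\mathcal N(E_i)$. Then some
$x^*\in D$ satisfies $x_i^*\in\overline{S_i}(x^*)$ for all $i\in I$.
\end{theorem}

\begin{proof}
The set $D$ is compact and convex in $E=\prod_{i}E_i$. Let $\mathcal B$ be the
basis of neighbourhoods of $0$ in $E$ formed by the sets $V=\prod_i V_i$ with
$V_i\in\mathcal N(E_i)$ and $V_i=E_i$ for all but finitely many $i$. For
$V\in\mathcal B$ define $F_V:D\to 2^{D}$ by
\[
F_V(x)=\prod_{i\in I}\overline{S_i^{V_i}}(x).
\]
Each $F_V$ has nonempty convex values and a closed, hence compact, graph in
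$D\times D$. Moreover, $F_V(x)\subset F_U(x)$ whenever $V\subset U$.

\smallskip
\emph{Step 1.} Let $V\in\mathcal B$ have Minkowski functional $p$. Cover $D$
by sets $z^1+V,\dots,z^n+V$ with $z^k\in D$, choose $y^k\in F_V(z^k)$, and put
\[
f(x)=\frac{\sum_{k}a_k(x)\,y^k}{\sum_{k}a_k(x)},
\qquad a_k(x)=\max\{0,\,1-p(x-z^k)\}.
\]
The denominator is positive on $D$, so $f$ maps the polytope
$\co\{y^1,\dots,y^n\}\subset D$ continuously into itself. By Brouwer's theorem
it has a fixed point $x^V$. Since $a_k(x^V)>0$ only if $z^k\in x^V+V$,
\begin{equation}\label{eq:1}
x^V\in\co\bigcup\{F_V(z): z\in D\cap(x^V+V)\}.
\end{equation}
Let $x^*\in D$ be a cluster point of the net $(x^V)_{V\in\mathcal B}$, where
$\mathcal B$ is directed by reverse inclusion.

\smallskip
\emph{Step 2.} Fix $U\in\mathcal B$ and consider the open convex set
$C=F_U(x^*)+U$. The set $\{z\in D:F_U(z)\not\subset C\}$ does not contain
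$x^*$, and it is compact, being the projection of
$\Gr F_U\setminus(D\times C)$. Hence it is disjoint from $x^*+2W$ for some
$W\in\mathcal B$ with $W\subset U$. As $x^*$ is a cluster point, there is
$V\in\mathcal B$ with $V\subset W$ and $x^V\in x^*+W$. Every $z$ occurring in
\eqref{eq:1} then lies in $x^*+2W$, so $F_V(z)\subset F_U(z)\subset C$. By
convexity $x^V\in C$, and therefore
\begin{equation}\label{eq:2}
x^*\in F_U(x^*)+2U .
\end{equation}

\smallskip
\emph{Step 3.} Let $i\in I$. By \eqref{eq:2}, the open set
$(x^*+U)\times(x_i^*+2U_i)$ meets the closure of $\Gr S_i^{U_i}$, so it meets
$\Gr S_i^{U_i}$ itself. Since $S_i^{U_i}(x)\subset S_i(x)+U_i$, the set
$(x^*+U)\times(x_i^*+3U_i)$ meets $\Gr S_i$. When $U$ runs through
$\mathcal B$, these sets form a basis of neighbourhoods of $(x^*,x_i^*)$. Thus
$x_i^*\in\overline{S_i}(x^*)$.
\end{proof}

This completes the proof of Theorem \ref{thm:P}. We add two statements for use
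in Section 4. The first is the theorem of Fan \cite{Fan} and Glicksberg
\cite{Glicksberg}, written for a product. It is a by-product of the argument
above.

\begin{corollary}\label{cor}
Let $D_i$ and $D$ be as in Theorem \ref{thm:main}. If each $R_i:D\to 2^{D_i}$
has a closed graph and nonempty convex values, then some $x^*\in D$ satisfies
$x_i^*\in R_i(x^*)$ for all $i\in I$.
\end{corollary}

\begin{proof}
Steps 1 and 2 use only the properties of $F_V$ listed before Step 1. These
hold if we take $F_V=R:=\prod_i R_i$ for every $V$. Then \eqref{eq:2}, valid
for all $U\in\mathcal B$, gives $x^*\in\cl R(x^*)=R(x^*)$.
\end{proof}

The second statement identifies the limit of the approximations. The inclusion
from left to right is Lemma 1 in \cite{Patriche}, where it is adapted from
\cite{Yuan}.

\begin{proposition}\label{prop}
Let $X$ be a topological space, $Y$ a subset of a Hausdorff locally convex
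space $E$, $D\subset Y$ a compact set and $S:X\to 2^{Y}$. For every $x\in X$,
\[
\bigcap_{V\in\mathcal N(E)}\overline{S^{V}}(x)=\overline{S}(x)\cap D .
\]
If all the sets $\overline{S^{V}}(x)$, $V\in\mathcal N(E)$, are nonempty and
convex, then so is $\overline{S}(x)\cap D$.
\end{proposition}

\begin{proof}
Let $N$ be any neighbourhood of $x$ and let $V\in\mathcal N(E)$. If $y$
belongs to the left side, then $y\in D$ and $N\times(y+V)$ meets $\Gr S^V$, so
$N\times(y+2V)$ meets $\Gr S$. Hence $y\in\overline S(x)$. Conversely, if
$y\in\overline S(x)\cap D$, then $S(z)$ meets $y+V$ for some $z\in N$, which
means that $y\in S^V(z)$. Hence $y\in\overline{S^V}(x)$. Finally, a downward
directed family of nonempty compact convex sets has a nonempty convex
intersection.
\end{proof}

\begin{remark}
Proposition \ref{prop} explains why lower semicontinuity plays no role. Under
the assumptions of Theorem \ref{thm:main}, the correspondences
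$R_i(x)=\overline{S_i}(x)\cap D_i$ have closed graphs and nonempty convex
values on $D$. A reader who takes the Fan--Glicksberg theorem for granted thus
obtains Theorems \ref{thm:P} and \ref{thm:main} by applying it once, to
$\prod_i R_i$.
\end{remark}

\section{Applications in equilibrium theory}

In the model of G. X. Yuan \cite{Yuan}, an \emph{abstract economy}
$\Gamma=(X_i,A_i,B_i,P_i)_{i\in I}$ assigns to each agent $i$ a set of actions
$X_i$, two constraint correspondences $A_i,B_i:X\to 2^{X_i}$ and a preference
correspondence $P_i:X\to 2^{X_i}$, where $X=\prod_{i\in I}X_i$. We put
\[
H_i(x)=A_i(x)\cap P_i(x),\qquad W_i=\{x\in X:H_i(x)\neq\emptyset\},
\]
and we denote by $O_i$ the interior of $W_i$ in $X$.

\begin{definition}[\cite{Yuan}, \cite{Patriche}]
Let $x^*\in X$ satisfy $x_i^*\in\overline{B_i}(x^*)$ for all $i\in I$. It is
an \emph{equilibrium} if $x^*\in X\setminus W_i$ for all $i$, and a
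\emph{pseudo-equilibrium} if $x^*\in\cl_X(X\setminus W_i)$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:eq}
Suppose that the abstract economy $\Gamma$ satisfies, for every $i\in I$:
\begin{enumerate}
\item[1)] $X_i$ lies in a Hausdorff locally convex space $E_i$ and contains a
nonempty compact convex set $D_i$; we put $D=\prod_{j\in I}D_j$;
\item[2)] $H_i(x)\subset B_i(x)$ for all $x\in X$;
\item[3)] $\overline{B_i^{V_i}}(x)$ is nonempty and convex for all $x\in D$
and $V_i\in\mathcal N(E_i)$;
\item[4)] $\overline{H_i^{V_i}}(x)$ is nonempty and convex for all
$x\in D\cap O_i$ and $V_i\in\mathcal N(E_i)$;
\item[5)] $x_i\notin\overline{H_i}(x)$ for all $x\in D\cap O_i$.
\end{enumerate}
Then $\Gamma$ has a pseudo-equilibrium in $D$. If every $W_i$ is open in $X$,
this point is an equilibrium.
\end{theorem}

\begin{proof}
As in \cite{Patriche} and \cite{HP}, we switch between $H_i$ and $B_i$, but we
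close the graphs first. Define $R_i:D\to 2^{D_i}$ by
\[
R_i(x)=
\begin{cases}
\overline{H_i}(x)\cap D_i & \text{if } x\in O_i,\\
\overline{B_i}(x)\cap D_i & \text{if } x\notin O_i .
\end{cases}
\]
Its values are nonempty and convex by 3), 4) and Proposition \ref{prop}. By 2)
we have $\Gr\overline{H_i}\subset\Gr\overline{B_i}$, so
\[
\Gr R_i=(D\times D_i)\cap
\Bigl[\Gr\overline{H_i}\cup
\bigl(\Gr\overline{B_i}\setminus(O_i\times X_i)\bigr)\Bigr],
\]
which is closed. Corollary \ref{cor} gives $x^*\in D$ with
$x_i^*\in R_i(x^*)$ for all $i$. Condition 5) excludes $x^*\in O_i$. Therefore
$x_i^*\in\overline{B_i}(x^*)$ and
$x^*\in X\setminus O_i=\cl_X(X\setminus W_i)$. If $W_i$ is open, the last set
is $X\setminus W_i$.
\end{proof}

\begin{remark}
Theorem \ref{thm:eq} contains Theorem 3 in \cite{Patriche}. That theorem also
requires, among other things, that $A_i(x)\subset B_i(x)$, that $W_i$ be
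closed, that $D_i$ be metrizable, and that $B_i$ and $H_i|_{W_i}$ be almost
w-lower semicontinuous. The case of open sets $W_i$ gives Theorem 4.1 in
\cite{HP}. In condition 4) it makes no difference whether $H_i$ is first
restricted to $W_i$, since the restriction has the same graph.
\end{remark}

\end{document}
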